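\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\CR}{\textbf{CR}}
\newcommand{\CND}{\textbf{CND}}
\newcommand{\dual}[1]{\overline{#1}}

\title{Conflict Resolution is Exponentially Stronger than Resolution\\[4pt]
\large an Optimal Separation in Proof Size and the Cost of Checking Learned Clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Slaney and Woltzenlogel Paleo proved that their first-order conflict resolution calculus \CR{} linearly simulates resolution. This paper shows that the converse fails exponentially. There are function-free Horn clause sets, with predicates of growing arity, that have \CR{} refutations with $O(n)$ literals and edges and $O(n^3)$ symbols, although their resolution refutations need $2^{\Omega(n)}$ literals. The lower bound holds for every equality-free calculus that infers each clause as a logical consequence of boundedly many earlier clauses. Measured in literals and edges, the gap is optimal up to the constant in the exponent. We also show that a \CR{} refutation with $M$ symbols can be checked in time $M^{O(\log M)}$. This is optimal under the exponential time hypothesis. Under the nondeterministic version of that hypothesis, no proof system with polynomial-time checking polynomially simulates \CR.
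\end{abstract}

\section{Introduction}

In propositional logic, conflict-driven clause learning is an efficient way of finding resolution proofs, but it never yields proofs much shorter than those of resolution. It is natural to ask whether this remains so when decision literals may contain variables. This paper answers the question for the \emph{conflict resolution} calculus \CR{} of Slaney and Woltzenlogel Paleo \cite{CR}. Their completeness proof rests on the theorem that \CR{} linearly simulates resolution, which leaves open whether the two calculi are equally strong.

After recalling both calculi (in Sections~\ref{sec:res} and~\ref{sec:cr}), we construct function-free Horn clause sets $S_n$, with predicates of arity $O(n^2)$, that have \CR{} refutations with $O(n)$ literals and edges (in Section~\ref{sec:layered}). Our main result (Theorem~\ref{thm:main}, in Section~\ref{sec:sep}) is that their resolution refutations need $2^{\Omega(n)}$ literals. The simulation of \cite{CR} is therefore strict. The lower bound uses only that each inferred clause is a logical consequence, in first-order logic without equality, of a bounded number of earlier clauses. It extends to resolution with splitting and to DAG-like clausal natural deduction (as shown in Section~\ref{sec:split}).

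The gap cannot be larger. A \CR{} refutation with $N$ literals and $N$ edges can be turned into a resolution refutation with $O(N)$ inferences and $2^{O(N)}$ literals (in Section~\ref{sec:sim}). The advantage of \CR{} thus lies in the size of the clauses and not in their number. It comes from a feature noted in \cite[Section 8]{CR}: a decision literal may acquire exponentially many instances, which are not written down while it remains undischarged. In our refutations these instances collapse to a few at the conflict. The work is to prove that no other clausal refutation avoids listing them.

Implicit instances make learned clauses harder to verify, and one might suspect that the separation merely hides exponential work in the proof checker. It does not (as shown in Section~\ref{sec:check}). Every \CR{} refutation can be checked in quasi-polynomial time, and the same algorithm checks our separating refutations in polynomial time. The quasi-polynomial bound is optimal under the exponential time hypothesis. Under its nondeterministic version, \CR{} cannot be polynomially simulated by any sound proof system with polynomial-time checking, clausal or not.

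\section{Recalling Resolution}
\label{sec:res}

We work in first-order logic without equality. Every symbol has a fixed arity. A \emph{clause} is a disjunction of literals, taken up to reordering and read as its universal closure. The empty clause is $\bot$, and $\dual{\ell}$ is the dual of the literal $\ell$. The \emph{resolution} rule infers $(\Gamma\vee\Delta)\sigma$ from $\Gamma\vee\ell$ and $\dual{\ell'}\vee\Delta$ when $\ell\sigma=\ell'\sigma$. The \emph{factoring} rule infers $(\ell_1\vee\Gamma)\sigma$ from $\ell_1\vee\dots\vee\ell_p\vee\Gamma$ when $\sigma$ unifies $\ell_1,\dots,\ell_p$ \cite{Robinson}. Conclusions receive fresh variables.

Derivations are directed acyclic graphs, with one \emph{edge} for each use of a node as a premise. As in \cite{CR}, the \emph{length} of a derivation is its number of inferences and its \emph{size} is its number of literal occurrences. Because size ignores arguments, we also count \emph{symbols}. That count includes the edges and the substitutions, with all terms written as trees.

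Our lower bound concerns a more liberal notion of proof. A \emph{$k$-ary clausal refutation} of a finite clause set $S$ is a sequence of clauses that begins with the clauses of $S$ and ends with $\bot$, in which every clause after those of $S$ is a logical consequence of at most $k$ earlier ones. The clauses may contain predicate and function symbols that do not occur in $S$. Resolution refutations are $2$-ary clausal refutations, once the input is listed first. They remain so if we allow instantiation, weakening, tautologies, or a step that resolves a clause with itself any number of times.

\section{Recalling Conflict Resolution}
\label{sec:cr}

The leaves of a \CR{} derivation are input clauses and \emph{decision literals} $[\ell]$, which may be arbitrary. There are three rules \cite{CR}. \emph{Unit-propagating resolution} and \emph{conflict} are
\[
\frac{\ell_1\quad\dots\quad\ell_p\qquad \dual{\ell'_1}\vee\dots\vee\dual{\ell'_p}\vee\ell}{\ell\sigma}\;\mathbf{u}(\sigma)
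\qquad\qquad
\frac{\ell_1\qquad\dual{\ell'_1}}{\bot}\;\mathbf{c}(\sigma)
\]
where $\ell_i\sigma=\ell'_i\sigma$ for all $i$. We regard the renaming to fresh variables as part of the substitution of an inference. The \emph{instance} of a decision literal along a path is obtained by applying to it, in order, the substitutions of the inferences on the path.

The third rule is \emph{clause learning}. Its premise is $\bot$ and its substitution is just a renaming. It \emph{discharges} some decision literals, and its conclusion is the disjunction of the duals of their instances along all paths to this conclusion. A \emph{refutation} is a derivation of $\bot$ in which each decision literal is discharged by one inference, and all paths from that literal to the sink pass through that inference.

An instance that arises along several paths is listed once in the learned clause. This is how the rule is used in \cite[Lemma 1 and Example 3]{CR}, and completeness requires it. Otherwise, in a derivation from two-literal clauses, the number of literals of a node plus the number of paths reaching it from still undischarged decisions would always be two, and no refutation would exist.

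\section{Layered Clause Sets}
\label{sec:layered}

All the \CR{} refutations that we construct have the same shape. A \emph{layered} set consists of clauses
\[
\neg Q_0(\alpha),\qquad
Q_{t-1}(x)\vee\bigvee_{b\in B}\neg Q_t(f_{t,b}(x))\quad(1\le t\le L),\qquad
Q_L(x)\vee\bigvee_{j}\neg P(f_j(x)).
\]
Here $\alpha$ is a tuple of constants, and in each clause $x$ is a tuple of distinct variables. Every entry of a tuple $f_{t,b}(x)$ or $f_j(x)$ is a constant or an entry of $x$. The index sets are finite and non-empty. A word $w\in B^L$ determines the tuples $\alpha_0=\alpha$ and $\alpha_t=f_{t,w_t}(\alpha_{t-1})$. The \emph{terminal atoms} are the atoms $P(f_j(\alpha_L))$, for all $w$ and $j$.

\begin{lemma}\label{lem:layered}
Let $S$ be a layered set with $N$ literals and arities at most $r$, where $r\ge1$, and let $U$ be its set of terminal atoms. Then $S\cup U$ has a \CR{} refutation with $O(N+|U|)$ literals and edges and $O(r(N+|U|))$ symbols. It uses only most general unifiers. Its learned clauses are $\bigvee_{A\in U}\neg A$ and two-literal tautologies.
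\end{lemma}
\begin{proof}
We shall need variable-disjoint copies of unit clauses. For a predicate $Q$, decide $[Q(x)]$ and $[\neg Q(x')]$, derive a conflict, and learn $\neg Q(x)\vee Q(x)$. Propagating a unit $Q(x'')$ through this tautology gives a fresh variant of it. Thus each copy costs $O(1)$ literals and edges, and it only renames the variables of instances.

Now decide $[P(x)]$. Using one copy of it for each $j$, propagate $Q_L(x)$ from the last clause. For $t=L,\dots,1$, use $|B|$ copies of $Q_t(x)$ to propagate $Q_{t-1}(x)$. Finally, derive a conflict between $Q_0(x)$ and $\neg Q_0(\alpha)$.

A path from $[P(x)]$ to this conflict is a choice of $j$ and then of $w_L,\dots,w_1$. At the node $Q_L(x)$ its instance is $P(f_j(x))$. The step to $Q_{t-1}(x)$ replaces $x$ by $f_{t,w_t}(x)$, and the conflict replaces $x$ by $\alpha$. The final instance is therefore $P(f_j(\alpha_L))$, and we learn $\bigvee_{A\in U}\neg A$. At most one propagation and one conflict, with the units in $U$, complete the refutation. Every literal of $S\cup U$ accounts for $O(1)$ literals and edges and $O(r)$ symbols.
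\end{proof}

\begin{example}
Let $\alpha=(1,0,\dots,0)$ have $n$ entries, and let $L=n-1$ and $B=\{0,1\}$. Let $f_{t,0}$ be the identity and let $f_{t,1}$ exchange entries $t$ and $t+1$. Take $Q_L(x)\vee\neg P(x)$ as the last clause. At the node $Q_0(x)$ the decision literal has $2^{n-1}$ different instances, but only $n$ remain after the conflict. Resolution can still refute this set quickly: each $\alpha_t$ has at most $n$ values, so it can work with ground clauses.
\end{example}

\subsection{The Separating Family}

To defeat resolution, we run $n$ rows like the one in the example side by side. A first phase produces exponentially many ground tuples, and a second phase permutes the entries of every row in exponentially many ways.

Let $n=q^2$ with $q\ge2$, and let $V=\mathbb{Z}_q^2=\{v_1,\dots,v_n\}$. Let $g_0,\dots,g_7$ be the permutations of $V$ that send $(\xi,\eta)$ to
\[
(\xi\pm2\eta,\eta),\qquad(\xi\pm(2\eta+1),\eta),\qquad(\xi,\eta\pm2\xi),\qquad(\xi,\eta\pm(2\xi+1)).
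\]
They define the Margulis--Gabber--Galil expander. We use the following property \cite{GG}, \cite[Theorem 8.2]{HLW}: the symmetric matrix obtained by averaging these eight permutation matrices has norm at most $5\sqrt2/8<9/10$ on the vectors orthogonal to the constant vector.

A \emph{row} is a tuple indexed by $V\times\{0,1\}$. A \emph{unit row} has the constant $1$ in one place and the constant $0$ in all others. A \emph{table} $z$ consists of $n$ rows $z_1,\dots,z_n$, so its cells are triples $(j,v,i)$. For $1\le t\le2n$ and $b\in\{0,\dots,7\}$, the operation $T_{t,b}$ permutes the entries of a table as follows.
\begin{itemize}
\item \emph{First phase ($t\le n$):} in every row $j\ge t$, the entry in cell $(j,v,i)$ moves to $(j,g_b(v),i)$, for all $v$ and $i$. The other rows are unchanged.
\item \emph{Second phase ($t=n+r$):} if $b$ is odd, the entries in $(j,v_r,0)$ and $(j,v_r,1)$ are exchanged in every row $j$. If $b$ is even, nothing changes.
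\end{itemize}
Let $a$ be the table in which every row is the unit row with its $1$ at $(v_1,0)$. The predicate $Q_t$ takes $t$ arguments, which record the choices made so far, followed by a table. Over the constants $0,\dots,7$, the set $S_n$ consists of the clauses
\[
\begin{array}{lll}
G: & \neg Q_0(a)\\[2pt]
R_t: & Q_{t-1}(y,z)\vee\bigvee_{b=0}^{7}\neg Q_t(y,b,T_{t,b}z) & (1\le t\le2n)\\[2pt]
R_{2n+1}: & Q_{2n}(y,z)\vee\neg P(z_1)\vee\dots\vee\neg P(z_n)\\[2pt]
F_e: & P(e) & (e\text{ a unit row}),
\end{array}
\]
where the entries of $y$ and $z$ are distinct variables. This is a function-free Horn set with $O(n)$ literals and $O(n^3)$ symbols.

For $w\in\{0,\dots,7\}^{2n}$, put $a_0=a$ and $a_t=T_{t,w_t}a_{t-1}$. All rows of every $a_t$ are unit rows. Let $X_0=v_1$ and $X_j=g_{w_j}(X_{j-1})$ for $1\le j\le n$. Row $j$ takes part in exactly the first $j$ steps of the first phase. Hence
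\begin{equation}\label{eq:token}
\text{for } s\ge n, \text{ the entries of } a_s \text{ in the cells } (j,X_j,0) \text{ and } (j,X_j,1) \text{ differ.}
\end{equation}
We need a standard estimate for walks on expanders (cf.\ \cite[Section 3]{HLW}).

\begin{lemma}\label{lem:walk}
Let $1\le m\le n$, and let $E_1,\dots,E_n\subseteq V$ have at least $m/2$ elements each. For uniformly random $w$, the probability that $X_j\notin E_j$ for all $j$ is at most $\sqrt n\,2^{-m/20}$.
\end{lemma}
\begin{proof}
Let $A$ be the averaged matrix, and let $A_0$ be the orthogonal projection onto the constant vectors. Then $A=\frac1{10}A_0+\frac9{10}A_1$ with $\|A_1\|\le1$. Let $\Pi_j$ be the projection onto the coordinates outside $E_j$. Since $\|\Pi_jA_0\Pi_{j-1}\|\le1-\frac m{2n}$, we have $\|\Pi_jA\Pi_{j-1}\|\le1-\frac m{20n}$. The probability is the sum of the entries of $(\Pi_nA\Pi_{n-1})\cdots(\Pi_2A\Pi_1)A\mathbf{1}_{v_1}$, where $\mathbf{1}_{v_1}$ is the indicator vector of $v_1$. As $n\ge4$, it is at most
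\[
\sqrt n\Bigl(1-\frac m{20n}\Bigr)^{n-1}\le\sqrt n\,\exp(-3m/80)\le\sqrt n\,2^{-m/20}.\qedhere
\]
\end{proof}

\section{Exponential Separation}
\label{sec:sep}

The lower bound is a bottleneck argument in the tradition of Haken \cite{Haken}, with a measure of progress like that of Ben-Sasson and Wigderson \cite{BSW}. For every word $w$, some clause of a refutation must summarize a stretch of medium length in the sequence $a_0,a_1,\dots$. We shall see that few atoms can do this for only a small fraction of the words. The difficulty is that a clause with variables can serve many words at once, so the measure has to retain the variables while tracking the ground tables $a_t$.

Fix $w$. Let $R^w_t$ be $Q_{t-1}(y,z)\vee\neg Q_t(y,w_t,T_{t,w_t}z)$ for $t\le2n$, and let $R^w_{2n+1}=R_{2n+1}$. Note that $R_t^w$ entails $R_t$. Call a structure \emph{admissible} (for $w$) if it satisfies $G$ and all $F_e$, and there is a map $\pi$ from its domain to $\{0,1\}$ such that
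\[
\text{whenever } Q_t(y,z) \text{ is false of elements } y,z, \text{ we have } \pi(z)=a_t.
\]
Here $\pi$ is applied entry by entry.

For a clause $C$, let $\mu_w(C)$ be the least cardinality of a set $J\subseteq\{1,\dots,2n+1\}$ such that $C$ holds in every admissible model of $\{R^w_t:t\in J\}$. Such a set exists, because no admissible structure satisfies all the $R^w_t$. Indeed, they and $G$ would make $Q_{2n}(w,a_{2n})$ false, and hence also $P(e)$ for some unit row $e$. Clauses of $S_n$ have measure at most $1$. Moreover,
\begin{equation}\label{eq:subadd}
\text{if } C_1,\dots,C_k \text{ entail } C, \text{ then } \mu_w(C)\le\mu_w(C_1)+\dots+\mu_w(C_k).
\end{equation}

We now describe $\mu_w$ syntactically. The \emph{heads} of $C$ are $Q_0(a)$ and the atoms $Q_s(y,\tau)$ that occur positively in $C$. The entries of $y$ and $\tau$ are now arbitrary terms, and $s$ is the \emph{level} of the head. For such an atom $h$ and $s\le t\le2n$, put
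\[
h^{(t)}=Q_t(y,w_{s+1},\dots,w_t,\;T_{t,w_t}\cdots T_{s+1,w_{s+1}}\tau).
\]
In particular, $h^{(s)}=h$. We use the following terminology.
\begin{itemize}
\item $h$ \emph{fits} $w$ if some map from terms to $\{0,1\}$ sends $\tau$ to $a_s$.
\item $h$ \emph{closes at} $t$, for $s\le t\le2n$, if $\neg h^{(t)}$ occurs in $C$.
\item $h$ \emph{closes at} $2n+1$ if, for every row $\rho$ of the table of $h^{(2n)}$, either $\rho$ is a unit row or $\neg P(\rho)$ occurs in $C$.
\end{itemize}

\begin{lemma}\label{lem:head}
If $\mu_w(C)>0$, then $C$ has a head, of some level $s$, that fits $w$ and closes at $s+\mu_w(C)$.
\end{lemma}
\begin{proof}
Since $\mu_w(C)>0$, some admissible structure $\mathcal I$ falsifies $C$ under some assignment. Let $\pi$ witness its admissibility, and define $\pi'$ on terms by applying $\pi$ to their values. All heads are false under the assignment. So $\pi'$ sends the table of each head of level $s$ to $a_s$, and all heads fit $w$.

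Suppose that a head $h$ of level $s$ closes at $t$. Then $C$ holds in every admissible model of $R^w_{s+1},\dots,R^w_t$. Indeed, an assignment falsifying $C$ would falsify $h$, and then successively $h^{(s+1)},h^{(s+2)},\dots$. If $t\le2n$, it would satisfy the literal $\neg h^{(t)}$ of $C$. If $t=2n+1$, it would falsify $P(\rho)$ for a row $\rho$ of $h^{(2n)}$. That row cannot be a unit row, so again a literal of $C$ would be satisfied. Hence $t-s\ge\mu_w(C)$.

Let $J$ attain the minimum in the definition of $\mu_w(C)$. It remains to find a head, of some level $s$, that closes at some $t$ with $\{s+1,\dots,t\}\subseteq J$. Assume that there is none. Let $\mathcal H$ be the structure whose elements are all terms, including those with variables, with constants and function symbols interpreted freely. Exactly the following atoms are false in $\mathcal H$:
\begin{enumerate}
\item the atoms that occur positively in $C$;
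\item the atoms $h^{(t)}$, where $h$ is a head of level $s$, $s\le t\le2n$ and $\{s+1,\dots,t\}\subseteq J$;
\item for each head $h$ of level $s$ with $\{s+1,\dots,2n+1\}\subseteq J$, one atom $P(\rho)$ such that $\rho$ is a row of $h^{(2n)}$, $\rho$ is not a unit row, and $\neg P(\rho)$ does not occur in $C$.
\end{enumerate}
The choice in item 3 is possible by the assumption. Every false atom with a predicate $Q_t$ falls under item 2. We check three properties.
\begin{itemize}
\item \emph{$\mathcal H$ is admissible.} It satisfies $G$, because $Q_0(a)$ is a head. It satisfies each $F_e$, because the atoms in item 1 are false in $\mathcal I$ and item 3 avoids unit rows. The operations $T_{t,b}$ only permute cells, so they commute with $\pi'$. Thus $\pi'$ sends the table of each $h^{(t)}$ to $a_t$.
\item \emph{$\mathcal H$ satisfies $R_t^w$ for $t\in J$.} If the positive atom of an instance of $R_t^w$ is false, it is some $h^{(t-1)}$ from item 2. Then item 2 (if $t\le2n$) or item 3 (if $t=2n+1$) makes a negated atom of that instance false.
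\item \emph{$\mathcal H$ falsifies $C$ under the identity assignment.} The positive literals are false by item 1. An atom that occurs negatively in $C$ is not in item 1, since $C$ is falsifiable. It is not in item 2, by the assumption, and it is not in item 3, by construction.
\end{itemize}
Together these contradict the choice of $J$.
\end{proof}

\begin{theorem}\label{thm:main}
For every square $n\ge4$, the function-free Horn set $S_n$ has the following properties.
\begin{enumerate}
\item[(a)] It has a \CR{} refutation with $O(n)$ literals and edges and $O(n^3)$ symbols.
\item[(b)] For $1\le k\le n$, each of its $k$-ary clausal refutations contains at least $2^{(\lfloor n/k\rfloor-20)/40}$ different atoms.
\end{enumerate}
\end{theorem}
\begin{proof}
The clauses $G,R_1,\dots,R_{2n+1}$ form a layered set whose terminal atoms are among the $2n$ clauses $F_e$. So (a) follows from Lemma~\ref{lem:layered}.

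For (b), let $m=\lfloor n/k\rfloor$. Let $\mathcal A$ be the set of atoms of a $k$-ary clausal refutation, and let $K=|\mathcal A|$. The set $\mathcal A$ includes the atoms of $S_n$, so $K\ge2n$.

Fix $w$. Admissible structures exist: take the constants as elements and make only $Q_0(a)$ false. Hence $\mu_w(\bot)>0$. A head of $\bot$ has level $0$ and can close only at $2n+1$, so $\mu_w(\bot)=2n+1$ by Lemma~\ref{lem:head}. Let $C$ be the first clause of the refutation with $\mu_w(C)>m$. It is not in $S_n$, and \eqref{eq:subadd} gives $\mu_w(C)\le km\le n$. By Lemma~\ref{lem:head}, some head $h\in\mathcal A$ of $C$, of level $s$, fits $w$ and closes at some $t$ with
\[
m<t-s\le n.
\]
Thus every word falls under one of the two cases below. We bound their probabilities for uniformly random $w$.
\begin{itemize}
\item \emph{Case 1: $t\le2n$.} Then $h^{(t)}\in\mathcal A$, and the $m$ arguments just before its table are the constants $w_{t-m+1},\dots,w_t$. A fixed atom has this property with probability at most $8^{-m}$. So this case has probability at most $K8^{-m}$.

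\item \emph{Case 2: $t=2n+1$.} Then $n<s\le2n-m$, the atom $h$ fits $w$, and $P(\rho)\in\mathcal A$ for every row $\rho$ of $h^{(2n)}$. Fix an atom $h=Q_s(y,\tau)\in\mathcal A$ with $s$ in this range. We bound the probability that it has the last two properties. Let $W=\{v_{n-m+1},\dots,v_n\}$, and let $E_j$ be the set of $v\in W$ such that $\tau$ has the same term in the cells $(j,v,0)$ and $(j,v,1)$. These sets do not depend on $w$.

Suppose first that $|E_j|\ge m/2$ for all $j$. If $h$ fits $w$, then \eqref{eq:token} gives $X_j\notin E_j$ for all $j$. By Lemma~\ref{lem:walk}, the probability is at most $\sqrt n\,2^{-m/20}$.

Suppose instead that $|E_j|<m/2$ for some $j$, and fix such a $j$. For $v_r\in W\setminus E_j$ we have $n+r>s$. The cells $(j,v_r,0)$ and $(j,v_r,1)$ of $\tau$ hold different terms, and after step $s$ only step $n+r$ can move them. So row $j$ of $h^{(2n)}$ determines the parity of $w_{n+r}$. There are more than $m/2$ such $r$, and hence row $j$ takes any given value with probability at most $2^{-m/2}$. The probability that it is the argument of a $P$-atom in $\mathcal A$ is at most $K2^{-m/2}$.

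Both bounds are at most $K2^{-m/20}$. Summing over $h$, this case has probability at most $K^22^{-m/20}$.
\end{itemize}
It follows that $1\le K8^{-m}+K^22^{-m/20}\le2K^22^{-m/20}$, that is, $K\ge2^{(m-20)/40}$.
\end{proof}

\begin{corollary}\label{cor:strict}
Every resolution refutation of $S_n$ has size $2^{\Omega(n)}$. Hence resolution does not polynomially simulate \CR, whether one counts literals or symbols.
\end{corollary}
\begin{proof}
Listing $S_n$ in front of a resolution refutation adds $O(n)$ atoms. Apply Theorem~\ref{thm:main} with $k=2$.
\end{proof}

\section{Simulation by Resolution}
\label{sec:sim}

To see that the separation is optimal, we make the instances of decision literals explicit, as in the sequent notation of \cite[Section 8]{CR}. The usual lifting argument then produces a resolution refutation.

\begin{theorem}\label{thm:sim}
Let $\varphi$ be a \CR{} refutation of $S$ with at most $N$ literals and at most $N$ edges.
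\begin{enumerate}
\item[(a)] $S$ has a resolution refutation of length at most $3N$ and size $2^{O(N)}$.
\item[(b)] If $\varphi$ is function-free, has $M$ symbols and uses only predicates of arity at most $r$, then $S$ has a resolution refutation of size $M^{O(r+1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For a node $v$, consider the paths to $v$ from decision literals that have not been discharged on the way (or at $v$). Let $E_v$ be the set consisting of the literals of $v$ and the duals of the instances along these paths. At the sink, $E_v$ is empty.

Call a set $E$ of literals \emph{covered} if it contains a complementary pair, or if there are a substitution $\theta$ and a clause $D$, in $S$ or already derived by resolution, such that all literals of $D\theta$ are in $E$. Instances and supersets of covered sets are covered.

We claim that, if $E_1$ and $E_2$ are covered, then at most three further inferences cover their \emph{cut}
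\[
E=(E_1\setminus\{\ell\})\cup(E_2\setminus\{\dual\ell\}).
\]
We may assume that $E$ has no complementary pair. If $E_1$ has one, it must be $\ell,\dual\ell$. Then $\dual\ell\in E$, so $E_2\subseteq E$ and we are done. The case of $E_2$ is symmetric. Otherwise, let $D_i,\theta_i$ cover $E_i$. If $\ell$ is not in $D_1\theta_1$, or $\dual\ell$ is not in $D_2\theta_2$, then that clause already covers $E$. In the remaining case, factor the literals of $D_1$ that $\theta_1$ sends to $\ell$, and those of $D_2$ that $\theta_2$ sends to $\dual\ell$. Then resolve the two factors on these literals. With most general unifiers, the resolvent covers $E$, which proves the claim.

We now cover the sets $E_v$ in topological order.
\begin{itemize}
\item \emph{Leaves:} $E_v$ is an input clause or a complementary pair.
\item \emph{Propagation or conflict, with substitution $\sigma$:} start with $E_u\sigma$ for the rightmost premise $u$. Cut it successively with $E_{u_i}\sigma$ on $\ell_i\sigma$, for the other premises $u_i$. The result is a subset of $E_v$.
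\item \emph{Clause learning:} $E_v$ is a renaming of $E_u$, where $u$ is the premise.
\end{itemize}
There are at most $N$ cuts, and covering the empty set means deriving $\bot$. The input clauses used have at most $N$ literals, and each cut at most doubles the maximum number of literals in a clause. This proves (a).

In (b), every set above has at most $2M^{r+1}$ literals, since its literals are built from symbols of $\varphi$. Before using a pair $D,\theta$ in a cut, factor $D$ until no two of its literals have the same image. All derived clauses then have at most $N+4M^{r+1}$ literals, and each cut needs $M^{O(r+1)}$ inferences.
\end{proof}

Together, Theorems~\ref{thm:main} and~\ref{thm:sim} show that translating \CR{} refutations with $N$ literals and edges into resolution costs $2^{\Theta(N)}$ literals in the worst case. By (b), function-free \CR{} refutations need growing arities in order to achieve a superpolynomial gap in symbols.

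\section{Splitting and Natural Deduction}
\label{sec:split}

Two further calculi are compared with \CR{} in \cite{CR}. The first is resolution with \emph{splitting} \cite{Splitting}, which \CR{} is shown there to simulate. A clause $\Gamma_1\vee\dots\vee\Gamma_p$ with variable-disjoint components may be split into $p$ branches, the $i$-th of which starts with $\Gamma_i$. A clause derived in a branch is available only there and in its sub-branches. Every leaf branch must end with $\bot$.

The second is the clausal natural deduction calculus \CND, which is used in \cite{CR} to prove soundness. It can assume a literal. It can infer $\Gamma$ from $\ell$ and $\dual\ell\vee\Gamma$, and it can infer $\dual\ell\vee\Gamma$ from $\Gamma$ while discharging $\ell$. It can also instantiate a clause and generalize eigen-variables. As soundness requires, the last two rules must leave the open assumptions unaffected. The translation of \CR{} into \CND{} in \cite[Theorem 2]{CR} unfolds the derivation into a tree. It turns out that no translation avoids an exponential cost.

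\begin{corollary}
Refutations of $S_n$ by resolution with splitting, and refutations of $S_n$ in \CND, have size $2^{\Omega(n)}$, even when they are DAG-like.
\end{corollary}
\begin{proof}
In both cases we construct a $2$-ary clausal refutation and apply Theorem~\ref{thm:main}.
\begin{itemize}
\item \emph{Splitting.} For each split, fix variants $\Gamma'_1,\dots,\Gamma'_p$ of the components in fresh variables. Append $\Gamma'_{i+1}\vee\dots\vee\Gamma'_p$ to every clause in branch $i$ and its sub-branches. List the clauses depth first, from left to right. Resolution and factoring steps remain valid, since the appended parts share no variables with the original clauses and are inherited by conclusions. The first clause of branch $1$ follows from the split clause. The first clause of branch $i+1$ is a variant of the last clause listed under branch $i$. The last clause of all is $\bot$, and the number of different atoms is at most twice the original size.
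\item \emph{Natural deduction.} Append to each node the duals of its open assumptions, and read eigen-variables as variables. An assumption becomes a tautology, and an implication elimination becomes a cut. The conclusion of any other rule becomes an instance or a weakening of its premise. No new atoms appear.\qedhere
\end{itemize}
\end{proof}

\section{Proof Checking}
\label{sec:check}

Checking a clause learning inference means comparing the learned clause with the instances along exponentially many paths. These instances may themselves have exponentially many symbols. We avoid enumerating them by counting paths, in the spirit of the inclusion test for unambiguous automata \cite{SH}.

A \emph{feature} of a literal is a pair $(p,f)$ such that the symbol $f$ occurs at position $p$. Variables count as symbols, and the symbol at the root is the predicate with its sign. Let $D$ be the set of duals of the literals in a learned clause, and let $\Phi$ be the set of features of the members of $D$. For any literal $\ell$, let $\chi(\ell)\in\{0,1\}^\Phi$ record which of these features it has. Since arities are fixed, $\chi(\ell)=\chi(d)$ with $d\in D$ implies $\ell=d$.

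The \emph{degree} of the learned clause is the least $h\ge0$ such that every function from $\chi(D)$ to $\mathbb{Q}$ agrees with a polynomial of degree at most $h$. The following bound is well known (cf.\ \cite{MR}).

\begin{lemma}\label{lem:degree}
If $D$ is non-empty, the degree is at most $\log_2|D|$.
\end{lemma}
\begin{proof}
Otherwise, some non-zero function on $\chi(D)$ is orthogonal to all polynomials of degree at most $\log_2|D|$. Starting with its support, repeatedly choose a coordinate that is not constant on the remaining points, and keep the points that have the less frequent value. One point is left after at most $\log_2|D|$ steps. The indicator of the chosen coordinate values is a polynomial of degree at most $\log_2|D|$. It is non-zero at exactly one point of the support, which contradicts orthogonality.
\end{proof}

\begin{theorem}\label{thm:check}
Given a clause set and a purported \CR{} refutation, with $M$ symbols in total and with all substitutions written out, correctness can be decided in time $M^{O(h+1)}$, where $h$ is the largest degree of a learned clause. In particular, it can be decided in time $M^{O(\log M)}$.
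\end{theorem}
\begin{proof}
Leaves, propagations, conflicts and the condition on discharging are checked in polynomial time. Consider a clause learning inference, with $D$, $\Phi$ and $\chi$ as above. Let $I$ be the set of instances of the discharged literals along the paths to its conclusion. We must decide whether $I=D$. The degree of the clause, which we again call $h$, is found by computing the ranks of the evaluation matrices on $\chi(D)$ for degrees $0,1,2,\dots$. Let $\mathcal P$ be the space of multilinear polynomials of degree at most $h+1$ in variables $Y_\phi$, for $\phi\in\Phi$. Its dimension is $M^{O(h+1)}$.

\emph{Step 1: $I=D$ if and only if the same members of $\mathcal P$ vanish on $\chi(I)$ and on $\chi(D)$.} One direction is trivial. For the other, choose for each $d\in D$ a multilinear polynomial $\delta_d$ of degree at most $h$ that is $1$ at $\chi(d)$ and $0$ on the rest of $\chi(D)$. The polynomials
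\[
1-\sum_{d\in D}\delta_d\qquad\text{and}\qquad\delta_d\cdot(Y_\phi-\chi(d)_\phi)\quad(d\in D,\ \phi\in\Phi)
\]
vanish on $\chi(D)$. On Boolean points they agree with members of $\mathcal P$, so they vanish on $\chi(I)$ too. For $\ell\in I$, the first polynomial gives a $d$ with $\delta_d(\chi(\ell))\ne0$, and the others give $\chi(\ell)=\chi(d)$. Thus $I\subseteq D$. Finally, $\delta_d$ does not vanish on $\chi(D)$, so it does not vanish on $\chi(I)$. This forces $d\in I$.

\emph{Step 2: reduction to counting.} For $A\subseteq\Phi$, let $\nu(A)$ be the number of paths whose instance has all features in $A$. Let $H$ be the matrix with entries $\nu(A\cup A')$, indexed by sets $A,A'\subseteq\Phi$ of at most $h+1$ features. Identifying $g\in\mathcal P$ with its vector of coefficients, we have
\[
g^{\mathsf T}Hg=\sum_{\text{paths}}g\bigl(\chi(\text{instance along the path})\bigr)^2.
\]
So $H$ is positive semidefinite, and its kernel consists of the members of $\mathcal P$ that vanish on $\chi(I)$. Its entries have $O(M)$ bits. Once $H$ is known, the test in Step 1 is linear algebra and takes time $M^{O(h+1)}$.

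\emph{Step 3: counting.} For a feature $(p,f)$, define the \emph{state} of a literal $\ell$ as follows. If $\ell$ has a variable $x$ at a prefix $p'$ of $p$, possibly $p$ itself, the state is $(p',x)$. Otherwise the state is \emph{yes} if $\ell$ has $f$ at $p$, and \emph{no} if it does not. Only $O(M^2)$ states can arise. The literal has the feature exactly when its state is \emph{yes} or $(p,f)$.

The state of $\ell\sigma$ is computable from $\sigma$ and the state of $\ell$. Indeed, \emph{yes} and \emph{no} persist, and from $(p',x)$ we follow the rest of $p$ in $x\sigma$. To compute $\nu(A)$, traverse the derivation in topological order. At each node, store for every tuple of states, one for each feature in $A$, the number of paths from the discharged leaves that arrive with that tuple. As $|A|\le2h+2$, this takes time $M^{O(h+1)}$.

The last assertion of the theorem follows from Lemma~\ref{lem:degree}.
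\end{proof}

In the refutations of Theorem~\ref{thm:main}, each literal of a learned clause has a feature that the others lack: its sign, or the position of its $1$. These clauses therefore have degree at most $1$. So the exponential separation already holds for a subsystem of \CR{} that is checkable in polynomial time.

\subsection{Optimality, and Other Proof Systems}

The exponential time hypothesis (ETH) is equivalent to the existence of an $\varepsilon>0$ such that unsatisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{\varepsilon m})$ \cite{IPZ}. By \emph{nondeterministic ETH} we mean the same assertion for nondeterministic algorithms that accept exactly the unsatisfiable formulas (cf.\ \cite{NSETH}). The reduction below adapts the familiar encoding of satisfiability by an intersection of automata (cf.\ \cite{FK}).

\begin{theorem}\label{thm:hard}
The following hold, even for function-free Horn clause sets.
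\begin{enumerate}
\item[(a)] Under ETH, \CR{} refutations with $M$ symbols cannot be checked in time $M^{o(\log M)}$.
\item[(b)] Under nondeterministic ETH, there is no sound refutation system with polynomial-time checking in which every clause set with a \CR{} refutation of $M$ symbols has a refutation of $M^{o(\log M)}$ symbols.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $F$ be a 3-CNF formula with $m$ clauses and variables $p_1,\dots,p_L$, where $L\le3m$. Put $d=\lceil\sqrt m\rceil$, and divide the clauses into blocks $B_1,\dots,B_d$ of at most $d$ clauses each. Let $B_j(t,b)$ be the set of clauses of $B_j$ that are satisfied by setting $p_t=b$, for $b\in\{0,1\}$.

We define a layered set whose tuples are indexed by the pairs $(j,Z)$ with $Z\subseteq B_j$. Let $\alpha_{(j,Z)}$ be $1$ if $Z=B_j$, and $0$ otherwise. Let
\[
f_{t,b}(x)_{(j,Z)}=x_{(j,\,Z\cup B_j(t,b))}.
\]
With $U=\{P(e):e\in\{0,1\}^d,\ e\ne(1,\dots,1)\}$, the last clause is
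\[
Q_L(x)\vee\neg P(x_{(1,\emptyset)},\dots,x_{(d,\emptyset)})\vee\bigvee_{A\in U}\neg A.
\]
Let $S_F$ be this layered set together with the units in $U$. For $w\in\{0,1\}^L$, the entry $(j,\emptyset)$ of $\alpha_L$ is $1$ exactly when the assignment $w$ satisfies all of $B_j$.

Let $\varphi_F$ be the derivation described in Lemma~\ref{lem:layered}, with $\bigvee_{A\in U}\neg A$ written as its last learned clause. Both $S_F$ and $\varphi_F$ can be written down in time $2^{O(d)}$, without knowing whether that inference is correct.
\begin{itemize}
\item \emph{If $F$ is unsatisfiable,} the set of terminal atoms is exactly $U$. So $\varphi_F$ is a refutation of $S_F$.
\item \emph{If $w$ satisfies $F$,} make $P(1,\dots,1)$ and the atoms $Q_t(\alpha_t)$ determined by $w$ false, and make all other ground atoms true. This is a model of $S_F$. So $\varphi_F$ is not a refutation, by Theorem~\ref{thm:sim} and the soundness of resolution.
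\end{itemize}
As $M\le2^{O(\sqrt m)}$, a bound $M^{o(\log M)}$ is $2^{o(m)}$. A checker as in (a), applied to $\varphi_F$, would decide $F$ in time $2^{o(m)}$. Given a system as in (b), guessing and checking a refutation of $S_F$ would accept exactly the unsatisfiable formulas in nondeterministic time $2^{o(m)}$.
\end{proof}

\section{Related Work}

The closest work is that of Slaney and Woltzenlogel Paleo \cite{CR}, whose calculus was later implemented in the prover Scavenger \cite{Scavenger}. They proved the linear simulation of resolution, and they observed that their sequent notation can be exponentially more verbose than their standard notation. That observation compares two ways of writing one derivation. Theorem~\ref{thm:main} gives a lower bound for all clausal refutations of a fixed input, with boundedly many premises per step. We know of no earlier separation of \CR{} from resolution, and of no earlier analysis of the cost of checking \CR{} refutations.

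In propositional logic, clause learning with restarts and suitably chosen decisions polynomially simulates resolution \cite{PD,AFT}, and its learned clauses have short resolution derivations. In first-order logic, SCL \cite{SCL} lets a ground trail guide non-ground resolution. Bromberger, Jain and Weidenbach \cite{BJW} showed that it can simulate non-redundant superposition without equality. More recently, Briefs and Weidenbach \cite{BW} introduced a framework that simulates CDCL, SCL and resolution. In the absence of theories, these first-order calculi obtain learned clauses through explicit resolution and factoring steps. Theorem~\ref{thm:main}(b) therefore applies to the clauses that their runs derive, counting the intermediate ones.

Navarro P\'erez and Voronkov \cite{NV} proved that, on function-free inputs, resolution can be exponentially shorter than ground resolution. They also proved that a generalisation rule, which exploits the finiteness of the domain, gives a further exponential speed-up. Baaz and Leitsch \cite{BL} obtained speed-ups by introducing new Skolem functions. Those two rules preserve satisfiability but need not produce logical consequences, and Theorem~\ref{thm:main}(b) does not cover them. By contrast, the speed-up of \CR{} needs neither new function or predicate symbols nor an assumption about the domain. Such stronger rules do fall under the conditional Theorem~\ref{thm:hard}(b), provided that they can be checked in polynomial time.

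Lower bounds that allow arbitrary sound clausal inferences with boundedly many premises are known in propositional logic, for instance from Jukna \cite{Jukna}. In Section~\ref{sec:sep}, admissible structures and Lemma~\ref{lem:head} make such an argument work for clauses with variables. The use of the kernel of a moment matrix to describe a finite support, in Section~\ref{sec:check}, is familiar from real algebraic geometry \cite{LLR}.

\section{Conclusion}

Decision literals with variables make \CR{} strictly stronger than resolution. The worst-case cost of eliminating them is $2^{\Theta(N)}$ literals for refutations with $N$ literals and edges, although the number of inferences stays linear. Keeping their instances implicit makes proof checking quasi-polynomial, and under ETH this cannot be improved in general.

These results concern the existence of short refutations, and they leave open which search strategies find them. The exact gap in symbols is also open: for \CR{} refutations with $M$ symbols, our examples give a resolution lower bound of $2^{\Omega(M^{1/3})}$. Finally, it would be useful to know whether an exponential separation holds over a fixed signature with function symbols.

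\end{document}
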